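\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\FGL}{\mathrm{FGL}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\hw}{\mathrm{hw}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Approximation Ratios for Neural-Network Smoothness\\ with Multivariate Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz bounds are a basic tool for certifying neural networks. Wang, Prakriya and Jha showed that a semidefinite program (SDP) approximates the formal global Lipschitz constant for $\ell_\infty$-perturbations within Grothendieck's constant $K_G$, provided that the network has two layers and each activation has one argument. We remove both hypotheses. For networks of depth $d$ and any width, with arbitrary activations of $k$ arguments, we give an SDP with ratio $((1+o_k(1))\sqrt k)^{d-1}$. Using the Unique Games Theorem, we show that every ratio below $k^{(d-1)/2}$ is $\NP$-hard, already for max-pooling. This determines the optimal ratio at every fixed depth as $k\to\infty$, including its leading constant, which is $1$ and does not involve $K_G$. For $\ell_2$-perturbations the optimal ratio is smaller by a factor $(1+o(1))\sqrt{2\ln k}$. For deep GroupSort networks the optimal loss per layer is $\Theta(\sqrt k)$.
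\end{abstract}

\section{Introduction}

Many robustness certificates for neural networks start from an upper bound on the Lipschitz constant. The exact constant is out of reach: with three ReLU layers it is $\NP$-hard to approximate within any factor~\cite{JD,FGHS}. Certifiers therefore tend to bound the \emph{formal global Lipschitz constant} (FGL), the largest gradient norm obtained when every hidden unit chooses its derivative independently.

Wang, Prakriya and Jha~\cite{WPJ} recognized the FGL of a two-layer network as a mixed matrix norm. They deduced polynomial-time approximation ratios $K_G$ for $\ell_\infty$-perturbations and $\sqrt{\pi/2}$ for $\ell_2$-perturbations. These match the hardness thresholds of the two matrix norms~\cite{RS,BRS}, so the room for improvement lies in the hypotheses. Their argument needs a single hidden layer. It also needs coordinatewise activations, whose derivative patterns form a cube. Max-pooling, maxout~\cite{maxout} and GroupSort~\cite{ALG} are not coordinatewise. SDP bounds exist for some such activations~\cite{Pauli}, but to our knowledge they come with no approximation ratio.

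We determine the cost of leaving the cube. The relevant geometric parameter is the number $k$ of arguments of an activation, which we call its \emph{arity}. It is unrelated to the width, since each argument can be any linear function of the preceding layer.

\paragraph{Contributions.}
\begin{enumerate}
\item For two-layer networks with arbitrary activations of arity $k$, we obtain the ratios $(1+o(1))\sqrt k$ for $\ell_\infty$ and $(1+o(1))\sqrt{k/(2\ln k)}$ for $\ell_2$, with matching hardness. At $k=1$ our bounds are exactly those of~\cite{WPJ} (Section~\ref{sec:two}).
\item We relate our program to earlier SDPs and turn its integrality gaps into hardness results, for any activation (Section~\ref{sec:rel}).
\item At every fixed depth $d$, we show that the optimal ratios are $(1+o(1))k^{(d-1)/2}$ and $(1+o(1))k^{(d-1)/2}/\sqrt{2\ln k}$. We also give guarantees for activations with several outputs (Section~\ref{sec:multi}).
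\end{enumerate}
The approximation guarantees are unconditional. The hardness results are reductions from Unique Games, whose $\NP$-hardness was conjectured by Khot~\cite{Khot} and is proved in the recent preprint~\cite{UG}. Without that preprint, they hold under Khot's conjecture.

\section{Preliminaries}

\paragraph{Notation.} Throughout, $p\in\{2,\infty\}$, $K_\infty=K_G$ and $K_2=\sqrt{\pi/2}$. It is known that $1.773\le K_G\le1.7799$~\cite{HJM}. The letter $H$ denotes a finite-dimensional real Hilbert space. A \emph{resolution} is a family of mutually orthogonal projections on $H$ that sum to the identity. A tuple $x\in H^m$ is \emph{$p$-feasible} if $(\|x_t\|)_t$ has $\ell_p$-norm at most $1$. For $a\in\R^m$ we write $Xa=\sum_t a_tx_t$, and real matrices act on tuples of vectors in the same way.

\paragraph{Grothendieck inequalities.} Grothendieck's inequality ($p=\infty$) and its little version ($p=2$) state that, for $p$-feasible $x$ and any $v_1,\dots,v_n\in\R^m$,
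\begin{equation}\label{eq:GT}
\sum_g\|Xv_g\|\le K_p\max_{\|y\|_p\le1}\sum_g|\ip{v_g,y}|.
\end{equation}

\paragraph{Neural network as function.} A network $N$ of depth $d$ has $d-1$ hidden layers and a scalar linear output with weight row $u$. A hidden unit $g$ maps the preceding layer $h$ to $\sigma_g(W_gh+b_g)$, where $\sigma_g:\R^k\to\R$ is Lipschitz. The activation is described by a finite list $\J_g\subset\R^{1\times k}$ whose convex hull contains its gradients. For ReLU the list is $\{0,1\}$. For the \emph{max unit} $\sigma(z)=\max_i z_i$, used in max-pooling and maxout, it consists of the $k$ coordinate rows. The weights and lists are rational and form the input of the problem.

The set $A_g=\{JW_g:J\in\J_g\}$ has affine dimension at most $k$. We define
\begin{equation}\label{eq:FGL}
\FGL_p(N)=\max\{uA^{d-1}\cdots A^1y:\ \|y\|_p\le1,\ \text{row $g$ of $A^l$ lies in }A_g\}.
\end{equation}
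The objective is affine in each row, so allowing rows in $\mathrm{conv}\,A_g$ changes nothing. Hence $\FGL_p$ bounds the Lipschitz constant, and for $k=1$ it is the quantity studied in~\cite{WPJ}. An algorithm has \emph{ratio} $\alpha$ if its output lies in $[\FGL_p,\alpha\FGL_p]$. We omit the arbitrarily small relative error of numerical SDP solving.

\begin{remark}
For fixed $k$, finite lists also capture smooth activations. A convex gradient set lies between a polytope and its $(1+\epsilon)$-dilate about a point of the polytope. Dilation changes~\eqref{eq:FGL} by a factor at most $1+2\epsilon$ per layer.
\end{remark}

\section{Two-layer neural networks}\label{sec:two}

\paragraph{Problem description.} When $d=2$, the output weights can be absorbed into the sets $A_g$, and
\[
\FGL_p(N)=\max_{\|y\|_p\le1}\sum_g\max_{a\in A_g}\ip{a,y}.
\]
Absorbing the output weights also turns a block with several outputs into a scalar activation. This section therefore covers GroupSort, softmax and every other Lipschitz map on blocks of $k$ neurons.

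\paragraph{The relaxation.} We define the relaxation for all depths at once. Signals become vectors, and a unit may use different gradients on orthogonal subspaces. Choose $H$, a unit vector $e$, a $p$-feasible input $h^0=x$, and a resolution $(\Pi_{g,J})_{J\in\J_g}$ for each unit. For $g$ in layer $l$, set
\begin{equation}\label{eq:relax}
z_g=W_gh^{l-1}\in H^k,\qquad h_g=\sum_{J\in\J_g}\Pi_{g,J}(Jz_g).
\end{equation}
Let $\SDP_p(N)$ be the largest possible value of $\ip{e,uh^{d-1}}$. Taking $H=\R$ shows that $\SDP_p\ge\FGL_p$.

\begin{lemma}\label{lem:sdp}
$\SDP_p(N)$ is the value of a semidefinite program that can be solved in polynomial time.
\end{lemma}

\subsection{$\ell_\infty$-FGL estimation}

The function $\max(y_1,\dots,y_k)$ has FGL $1$, yet on orthonormal inputs~\eqref{eq:relax} can return their sum, which has length $\sqrt k$. This small example reflects a loss that no efficient algorithm avoids.

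\begin{theorem}\label{thm:hard}
For every fixed $k\ge2$, approximating the $\ell_\infty$-FGL of two-layer networks of max units of arity $k$ within any constant below $\sqrt k$ is $\NP$-hard.
\end{theorem}

For a suitable absolute constant $C$, define
\begin{align*}
\alpha_\infty(k)&=\min\Big\{K_G\sqrt{3k-2},\ \Big(1+\frac{C}{\sqrt{\ln k}}\Big)\sqrt k\Big\},\\
\alpha_2(k)&=\min\Big\{\sqrt{\tfrac\pi2(3k-2)},\ \Big(1+\frac{C}{\sqrt{\ln k}}\Big)\sqrt{\frac{k}{2\ln k}}\Big\}.
\end{align*}
At $k=1$ only the first entries are used, so $\alpha_p(1)=K_p$.

\begin{theorem}\label{thm:inf}
On two-layer networks with arbitrary activations of arity $k$, $\SDP_\infty$ has ratio $\alpha_\infty(k)$.
\end{theorem}

The reason $K_G$ leaves the leading term is as follows. A unit that gains nearly $\sqrt k$ in the relaxation has many gradients, say $s$, in almost independent directions. On a Gaussian input, the best of them gains $\sqrt{2\ln s}$. Clipping the input at that same level makes it feasible after rescaling, and the two factors cancel. Grothendieck's inequality is needed only for the error terms.

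\subsection{$\ell_2$-FGL estimation}

The Euclidean ball requires no clipping, so the logarithmic gain survives.

\begin{theorem}\label{thm:two}
On two-layer networks with arbitrary activations of arity $k$, $\SDP_2$ has ratio $\alpha_2(k)$. For fixed $k\ge2$, every constant ratio below $(1-1/k)\sqrt{k/(2\ln k)}$ is $\NP$-hard, already for max units.
\end{theorem}

\begin{remark}
Let $f$ be a two-layer network of max units with nonnegative output weights. Then $f(ty)/t\to\sum_g\max_{a\in A_g}\ip{a,y}$ as $t\to\infty$, so its FGL equals its true Lipschitz constant. Our hard instances have this form. For this class, both thresholds therefore apply to the true Lipschitz constant.
\end{remark}

\section{Relations to existing SDP works}\label{sec:rel}

\paragraph{Coordinatewise activations.} For $k=1$ and $\J_g=\{a,b\}$, equation~\eqref{eq:relax} reads $h=\frac{a+b}2z+\frac{b-a}2Uz$ with $U$ symmetric and orthogonal. GeoLIP~\cite{WPJ} and LipSDP~\cite{LipSDP} dualize the constraint $\ip{h-az,h-bz}\le0$, which allows any contraction $U$. As a function of one $U$, the objective is a constant plus $\ip{q,Uz}$ for some $q$, and a reflection maximizes this. At $k=1$ our program is thus equivalent to their primal form.

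\paragraph{GroupSort.} Pauli et al.~\cite{Pauli} use the facts that sorting preserves sums and does not expand Euclidean distances. The vector form of these constraints is
\begin{equation}\label{eq:sort}
\sum_i h_{g,i}=\sum_i z_{g,i},\qquad \sum_i\|h_{g,i}\|^2\le\sum_i\|z_{g,i}\|^2 .
\end{equation}
They avoid listing $k!$ permutations. Theorem~\ref{thm:other} gives a ratio for the resulting program.

\paragraph{From gaps to hardness.} Our lower bounds use the following statement. It extends the reduction of Raghavendra and Steurer~\cite{RS} from bilinear forms to networks.

\begin{theorem}\label{thm:transfer}
Fix a network $N$ and $\epsilon>0$. Given a network $N^*$ with the same depth and activations as $N$, it is $\NP$-hard to distinguish $\FGL_p(N^*)\ge\SDP_p(N)-\epsilon$ from $\FGL_p(N^*)\le\FGL_p(N)+\epsilon$.
\end{theorem}

\section{FGL estimation for multi-layer networks}\label{sec:multi}

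Our main theorem contains the three theorems of Section~\ref{sec:two} as the case $d=2$.

\begin{theorem}\label{thm:main}
Every network of depth $d\ge2$ with activations of arity $k$ satisfies
\[
\FGL_p(N)\le\SDP_p(N)\le\alpha_p(k)\,\big(1+\alpha_\infty(k)\big)^{d-2}\,\FGL_p(N).
\]
For all fixed $k,d\ge2$, and already for max units, it is $\NP$-hard to achieve any constant ratio below
\[
k^{(d-1)/2}\quad(p=\infty),\qquad\qquad\Big(1-\frac1k\Big)\frac{k^{(d-1)/2}}{\sqrt{2\ln k}}\quad(p=2).
\]
\end{theorem}

In both norms, the upper and lower bounds differ by a factor $1+O(1/\sqrt{\ln k})$ per hidden layer.

\paragraph{Other activations.} If a unit has $k'$ outputs, its list consists of $k'\times k$ Jacobians. Definition~\eqref{eq:FGL} then chooses a block of rows for each unit, and~\eqref{eq:relax} applies to each output.

\begin{theorem}\label{thm:other}
The following hold at depth $d\ge2$, for both values of $p$.
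\begin{enumerate}
\item[(a)] With $k$ arguments and $k'$ outputs per unit, $\SDP_p$ has ratio $(1+2K_G\sqrt{kk'})^{d-1}$.
\item[(b)] For GroupSort with groups of size $k\ge2$, the program with constraints~\eqref{eq:sort} has ratio $(1+K_G\sqrt{2k})^{d-1}$. The hardness bounds of Theorem~\ref{thm:main} also hold for GroupSort.
\item[(c)] For coordinatewise activations, $\SDP_p$ has ratio $K_G\cdot2.24^{\,d-2}$.
\end{enumerate}
\end{theorem}

\section{Discussion}

\paragraph{$\ell_2$ versus $\ell_\infty$.} For two-layer ReLU networks the optimal ratios in the two norms differ by a factor of about $1.42$. For activations of large arity they differ by about $\sqrt{2\ln k}$ at every fixed depth. The difficulty of moving certificates between norms, emphasized in~\cite{WPJ}, thus grows with the arity.

\paragraph{Limitations.} Our explicit bounds are sharp as $k\to\infty$. For a fixed small $k$, Theorem~\ref{thm:transfer} identifies the optimal ratio with the worst integrality gap, but we have no formula for it. We do not prove that Theorem~\ref{thm:other}(a) is tight. All results concern the worst case, and we report no experiments.

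\section{Related work}

Recent work on SDP certificates has concentrated on scalability~\cite{SH,FLIP}. Convexifying the local constraints of each block, as~\eqref{eq:relax} does, is the idea behind full-block multipliers in control~\cite{Scherer}.

The orders of magnitude in Section~\ref{sec:two} have precedents. For two layers, John's theorem and~\eqref{eq:GT} readily give $O(\sqrt k)$, and this order also occurs for Bell inequalities with $k$ outcomes on one side~\cite{PY}. The order $\sqrt{k/\log k}$ is that of the Gaussian cotype-2 constant of $\ell_\infty^k$~\cite{TJ}. Bhattiprolu, Lee and Naor~\cite{BLN} relate type and cotype to the approximability of operator norms. We are not aware of earlier versions of the sharp $\ell_\infty$ threshold or of the multi-layer thresholds.

Our proofs borrow greedy selection from Dvoretzky and Rogers~\cite{DR}, clipped Gaussian rounding from~\cite{NRT,CW}, and the treatment of the clipping error as a new vector solution from proofs of Grothendieck's inequality (see~\cite{AN}). Theorem~\ref{thm:other}(c) adapts Krivine's rounding~\cite{Krivine}. The reduction follows the long-code method of~\cite{KKMO,Rag,RS}.

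\section{Conclusion}

The Grothendieck guarantee for Lipschitz estimation is the case $k=1$, $d=2$ of a width-independent guarantee for all arities and depths. In the $\ell_\infty$ norm, each layer of scalar activations of arity $k$ costs $(1+o(1))\sqrt k$, and this cost is unavoidable in polynomial time. The exact constants for small arities and for deep GroupSort networks remain open.

\appendix
\section{Deferred background, derivations and proofs}

\subsection{Additional background}

\paragraph{Unique Games.} An instance consists of a bipartite graph on a vertex set $V$, an alphabet $[R]$, and permutations $\pi_{vw}=\pi_{wv}^{-1}$ on the edges. A labeling $\ell$ satisfies $vw$ if $\ell(w)=\pi_{vw}(\ell(v))$. The value is the largest fraction of edges that a labeling satisfies. By~\cite[Theorem 1.1]{UG}, for all $\eta,\delta\in(0,1/2)$ there is an $R$ for which it is $\NP$-hard to distinguish value at least $1-\eta$ from value at most $\delta$.

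\paragraph{Invariance principle.} Let $H=\R^{n+1}$ have standard basis $e_0=e,e_1,\dots,e_n$. Call an orthonormal basis $B$ \emph{admissible} if it is rational and $\ip{b,e}\ne0$ for all $b\in B$. Admissible bases are dense, because rational orthogonal matrices are dense.

Give $b\in B$ probability $\ip{b,e}^2$. Sending $h$ to the function $b\mapsto\ip{h,b}/\ip{e,b}$ is an isometry from $H$ onto $L_2(B)$ that takes $e$ to $1$. It turns a tensor $f=\sum_\alpha f_\alpha e_{\alpha_1}\otimes\dots\otimes e_{\alpha_R}$ into a random variable $f^B$ on $B^R$, which is a multilinear polynomial in independent orthonormal ensembles. The degree of a term is the number of nonzero $\alpha_i$, and $\Inf_i(f)=\sum_{\alpha_i\ne0}f_\alpha^2$.

Hypercontractivity and the invariance principle~\cite[Section 3]{MOO} give the following. If $\|f\|\le1$, $f$ has degree at most $D$, and $\Psi\in C^3(\R)$, then
\begin{equation}\label{eq:MOO}
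\E|f^B|^3\le C_0,\qquad |\E\Psi(f^B)-\E\Psi(f^{B'})|\le C_0\|\Psi'''\|_\infty\max_i\Inf_i(f)^{1/2},
\end{equation}
where $C_0$ depends only on $B$, $B'$ and $D$.

\subsection{Proof of Lemma~\ref{lem:sdp}}

The variables are the Gram matrix of $e$, the inputs and the unit outputs, together with $k\times k$ matrices $Y_{g,J}\succeq0$. The objective, the condition $\|e\|=1$ and $p$-feasibility are linear in these variables. For each unit, impose the linear constraint
\[
\mathrm{Gram}(z_g,h_g)=\sum_{J\in\J_g}\binom{I_k}{J}Y_{g,J}\binom{I_k}{J}^{T}.
\]
A solution of~\eqref{eq:relax} satisfies it with $Y_{g,J}=\mathrm{Gram}(\Pi_{g,J}z_g)$.

Conversely, realize a feasible Gram matrix in a space $H$ of large dimension. For a unit $g$, split $H$ into orthogonal subspaces indexed by $J$, and place in each a tuple $\tilde z_J$ with Gram matrix $Y_{g,J}$. The tuple $(\sum_J\tilde z_J,\sum_JJ\tilde z_J)$ has the same Gram matrix as $(z_g,h_g)$, so an orthogonal map carries the first to the second. The images of the subspaces give the required resolution.

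For the running time, allow each scalar constraint an error $\theta<1$, and let $P$ be a sufficiently large polynomial in the input size. The feasible region contains a ball of radius $2^{-P}\theta$ and lies in one of radius $2^P$, so the ellipsoid method applies. Since $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$ for Gram matrices, the preceding argument yields~\eqref{eq:relax} up to additive errors of order $\sqrt\theta$. These propagate linearly, so the optimum increases by at most $2^P\sqrt\theta$. A nonzero FGL is at least $2^{-P}$, so an exponentially small $\theta$ suffices. The same argument applies to~\eqref{eq:sort}. \qed

\subsection{A width inequality}

Let $\hw(A,y)=\frac12\max_{a,a'\in A}\ip{a-a',y}$ be the half-width of $A$ in direction $y$. It is a seminorm in $y$.

\begin{lemma}\label{lem:width}
Let $A_g\subset\R^m$ be finitely many finite sets of affine dimension at most $k$, and let $x$ be $p$-feasible. Choose points $c_g\pm v_g\in A_g$ whose images under $X$ are farthest apart. For any resolutions $(\Pi_{g,a})_{a\in A_g}$, put
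\[
r_g=\sum_{a\in A_g}\Pi_{g,a}X(a-c_g),\qquad M=\max_{\|y\|_p\le1}\sum_g\hw(A_g,y).
\]
\begin{enumerate}
\item[(i)] $\|r_g\|\le\sqrt{3k-2}\,\|Xv_g\|$, and $\sum_g\|Xv_g\|\le K_pM$.
\item[(ii)] For $k$ larger than an absolute constant, $\sum_g\|r_g\|\le\beta_p(k)M$, where
\[
\beta_\infty(k)=\big(1+O(1/\sqrt{\ln k})\big)\sqrt k,\qquad
\beta_2(k)=\big(1+O(1/\sqrt{\ln k})\big)\sqrt{k/(2\ln k)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If vectors $b_a$ satisfy $b_ab_a^T\preceq\Sigma$ for all $a$, then every resolution satisfies
\begin{equation}\label{eq:trace}
\Big\|\sum_a\Pi_ab_a\Big\|^2=\sum_a\tr(\Pi_ab_ab_a^T)\le\tr\,\Sigma.
\end{equation}
In particular, if the $b_a$ have length at most $D$ and lie in a $j$-dimensional subspace, then $\|\sum_a\Pi_ab_a\|\le\sqrt j\,D$.

(i) Put $\Delta=\|Xv_g\|$. We may assume $\Delta>0$. Write $X(a-c_g)=tXv_g+b$ with $b\perp Xv_g$. The distances to both ends of the diameter are at most $2\Delta$, so $(1+|t|)^2\Delta^2+\|b\|^2\le4\Delta^2$. This gives $|t|\le1$ and $\|b\|^2\le3(1-t^2)\Delta^2$. All the vectors $X(a-c_g)$ therefore lie in an ellipsoid with one semi-axis $\Delta$ and at most $k-1$ semi-axes $\sqrt3\Delta$. Now apply~\eqref{eq:trace}. The second claim follows from~\eqref{eq:GT} and $|\ip{v_g,y}|\le\hw(A_g,y)$.

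(ii) Set $s=\lceil k/\ln^2k\rceil$ and $T=\sqrt{2\ln s}$.

\emph{Step 1: selecting gradients.} Fix $g$ and $a_0\in A_g$. For $j=1,\dots,s$, choose $a_j\in A_g$ to maximize the distance from $X(a_j-a_0)$ to
\[
E_{j-1}=\mathrm{span}\{X(a_i-a_0):i<j\}.
\]
These distances do not increase. Let $\delta_g$ be the last one, and let $A'_g=\{a_0,\dots,a_s\}$. Split $X(a-c_g)$ into the constant vector $X(a_0-c_g)$ and the components of $X(a-a_0)$ in $E_{s-1}$ and $E_{s-1}^\perp$. The first two have length at most $2\|Xv_g\|$. The third has length at most $\delta_g$ and lies in a fixed subspace of dimension at most $k$. By~\eqref{eq:trace} and (i),
\begin{equation}\label{eq:greedy}
\sum_g\|r_g\|\le\sqrt k\sum_g\delta_g+4K_p\sqrt s\,M.
\end{equation}

\emph{Step 2: a lower bound on Gaussian width.} Let $\gamma$ be a standard Gaussian vector in $H$, and let $\xi_t=\ip{\gamma,x_t}$. We claim that, for large $k$,
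\begin{equation}\label{eq:gauss}
\E\,\hw(A'_g,\xi)\ge(T-3)\delta_g.
\end{equation}
Assume $\delta_g>0$ and put $Y_j=\ip{a_j-a_0,\xi}/\delta_g$. Given its predecessors, $Y_j$ is Gaussian with variance at least $1$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Any fixed interval of length $2(T-1)$ contains all of $Y_1,\dots,Y_s$ with probability at most
\[
\big(1-2\bar\Phi(T-1)\big)^s\le\exp\big(-s\phi(T-\tfrac12)\big)\le\exp(-e^{T/2}/3).
\]
If $\hw(A'_g,\xi)\le(T-2)\delta_g$, then $0,Y_1,\dots,Y_s$ lie in an interval of length $2(T-2)$. They then lie in one of the at most $T$ intervals $[-2i,2(T-1)-2i]$ with integer $0\le i\le T-1$. This has probability at most $T\exp(-e^{T/2}/3)\le1/T$, which proves~\eqref{eq:gauss}.

\emph{Step 3: an upper bound on Gaussian width.} If $p=2$, then
\[
\sum_g\E\,\hw(A'_g,\xi)\le M\,\E\|\xi\|_2\le M.
\]
If $p=\infty$, write $\xi=y+\nu$, where $y_t$ is $\xi_t$ clipped to $[-T,T]$. Then $\sum_g\hw(A'_g,y)\le TM$. Since $\xi_t$ has variance at most $1$,
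\[
\E\nu_t^2\le2\int_0^\infty v^2\phi(T+v)\,dv\le\frac{4\phi(T)}{T^3}\le\frac1s.
\]
Thus $(\sqrt s\,\nu_t)_t$ is an $\infty$-feasible tuple of vectors in $L_2$. Moreover,
\[
\E\,\hw(A'_g,\nu)\le\E\max_{j\le s}|\ip{a_j-a_0,\nu}|\le\max_{j\le s}\big\|\ip{a_j-a_0,\sqrt s\,\nu}\big\|_{L_2}.
\]
Choose a maximizing $j$ for each $g$, and apply~\eqref{eq:GT} to the resulting rows $a_j-a_0$. This gives $\sum_g\E\,\hw(A'_g,\nu)\le2K_GM$. Hence $\sum_g\E\,\hw(A'_g,\xi)\le(T+2K_G)M$.

By~\eqref{eq:greedy} and~\eqref{eq:gauss}, we may take
\[
\beta_2(k)=\frac{\sqrt k}{T-3}+4K_2\sqrt s,\qquad
\beta_\infty(k)=\frac{T+2K_G}{T-3}\sqrt k+4K_G\sqrt s.
\]
These have the stated form, because $T=\sqrt{2\ln k}-o(1)$ and $\sqrt s=O(\sqrt k/\ln k)$.
\end{proof}

We now fix the constant $C$ in $\alpha_p(k)$. Choose it so that the second entry of the minimum is at least $1+\beta_p(k)$ whenever (ii) applies, and exceeds the first entry for the remaining $k\ge2$. Then, for every $k$,
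\begin{equation}\label{eq:width}
\sum_g\|r_g\|\le\alpha_p(k)M.
\end{equation}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:inf} and~\ref{thm:two}}

Absorb $u$ into the sets $A_g$, merge projections that correspond to the same row, and use the notation of Lemma~\ref{lem:width}. With $c=\sum_gc_g$, the relaxed objective is $\ip{e,Xc}+\sum_g\ip{e,r_g}$. By (i) and~\eqref{eq:GT}, it is at most
\[
K_p\sqrt{3k-2}\,\max_{\|y\|_p\le1}\Big(|\ip{c,y}|+\sum_g|\ip{v_g,y}|\Big)\le K_p\sqrt{3k-2}\,\FGL_p(N).
\]
The last step chooses the sign of $y$ and then one of the rows $c_g\pm v_g$ for each unit.

For the other estimate, the input $(\ip{e,x_t})_t$ shows that $\ip{e,Xc}\le\FGL_p(N)$. Averaging the objective at $y$ and $-y$ shows that $M\le\FGL_p(N)$. Part (ii) therefore gives the ratio $1+\beta_p(k)$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:peel}

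Let $\Gamma_p(d)$ be the least constant such that $\SDP_p\le\Gamma_p(d)\FGL_p$ for all networks of depth $d$ and arity $k$, allowing real weights. Linear functions give $\Gamma_p(1)=1$.

Fix a relaxed solution for $N$, and let $N_+$ be the part of $N$ after its first hidden layer. With the later resolutions fixed, the objective is a linear function $\sum_j\ip{q_j,h_j}$ of the first-layer outputs, for some $q_j\in H$. For any matrix $V$, the network $N_+\circ V$ has depth $d-1$ and the same arity. We use two consequences.

\textbf{(F1)} If $\bar A$ lies in the convex hull of the allowed first-layer matrices, then
\[
\sum_j\ip{q_j,(\bar Ax)_j}\le\SDP_p(N_+\circ\bar A)\le\Gamma_p(d-1)\FGL_p(N).
\]

\textbf{(F2)} Suppose that, on one input $y$ with $\|y\|_p\le1$, allowed first-layer matrices can produce $o+V\varepsilon$ for every sign vector $\varepsilon$, where $o$ is fixed. Then
\[
\sum_i\|(V^Tq)_i\|\le\SDP_\infty(N_+\circ V)\le\Gamma_\infty(d-1)\FGL_p(N).
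\]
For the first inequality, align input $i$ with $(V^Tq)_i$. For the second, every formal gradient $Q=uA^{d-1}\cdots A^2$ of $N_+$ satisfies
\[
QV\varepsilon=\tfrac12Q(o+V\varepsilon)-\tfrac12Q(o-V\varepsilon)\le\FGL_p(N).
\]

Now write $h_g=Xc_g+r_g$ in the first layer. Fact (F1) bounds $\sum_g\ip{q_g,Xc_g}$. Applying~\eqref{eq:width} to the sets $\|q_g\|A_g$ gives a $y$ with $\|y\|_p\le1$ and
\[
\sum_g\ip{q_g,r_g}\le\alpha_p(k)\sum_g\|q_g\|\hw(A_g,y).
\]
On this input, each unit independently chooses either end of an interval of half-length $\hw(A_g,y)$. So (F2) applies with $V=\mathrm{diag}(\hw(A_g,y))$, and
\[
\Gamma_p(d)\le\Gamma_p(d-1)+\alpha_p(k)\Gamma_\infty(d-1).
\]
Since $\Gamma_p(2)\le\alpha_p(k)$, induction gives $\Gamma_p(d)\le\alpha_p(k)(1+\alpha_\infty(k))^{d-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:other}}

We keep the notation of Appendix~\ref{app:peel}, with $\Gamma_p$ defined for the class under consideration.

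\paragraph{Part (a).} Fix $J_g^0\in\J_g$ for each first-layer unit, and bound the contribution of these Jacobians by (F1). The remaining contribution of unit $g$ is
\[
\sum_J\tr(\Pi_{g,J}M_J),\qquad M_J=\sum_j\big((J-J_g^0)z_g\big)_j\,q_{g,j}^T.
\]
Let $P$ and $P'$ project onto the spans of $z_g$ and $q_g$, so that $M_J=PM_JP'$. By Cauchy--Schwarz, the contribution is at most
\[
\max_J\|M_J\|\sum_J\|\Pi_{g,J}P\|_F\|P'\Pi_{g,J}\|_F\le\sqrt{kk'}\max_J\|M_J\|.
\]
Choose $J_g$ and a unit vector $f_g$ with $\|M_{J_g}f_g\|=\max_J\|M_J\|$. By~\eqref{eq:GT}, some $y$ in the unit ball satisfies
\[
\sum_g\|M_{J_g}f_g\|\le K_p\sum_g\Big\|\sum_j\big((J_g-J_g^0)W_gy\big)_j\,q_{g,j}\Big\|.
\]
Apply (F2) with one column $\frac12(J_g-J_g^0)W_gy$ for each unit, supported on its outputs. We get $\Gamma_p(d)\le\Gamma_p(d-1)+2K_p\sqrt{kk'}\,\Gamma_\infty(d-1)$. Since $K_p\le K_G$, this proves (a).

\paragraph{Part (b).} Let $z^\circ$ denote a tuple minus its mean. Constraint~\eqref{eq:sort} says that a unit preserves the mean and applies a linear contraction to $z^\circ$. With the later contractions fixed, (F1) and (F2) remain valid. Taking the mean is an average of permutations, so (F1) handles it. The remainder is at most $\sum_g\|z_g^\circ\|\|q_g^\circ\|$.

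The average of $\|z_i-z_{i'}\|^2$ over distinct pairs is $2\|z^\circ\|^2/(k-1)$. Hence some $\lfloor k/2\rfloor$ disjoint pairs have distances $a_1\ge a_2\ge\cdots$ with $\sum_ta_t^2\ge\|z^\circ\|^2$. Choose pairs for $q$ in the same way, with distances $b_1\ge b_2\ge\cdots$. Chebyshev's sum inequality gives
\[
\|z^\circ\|^2\|q^\circ\|^2\le\frac k2\sum_ta_t^2b_t^2\le\frac k2\Big(\sum_ta_tb_t\Big)^2.
\]
By~\eqref{eq:GT}, some $y$ in the unit ball satisfies $\sum_{g,t}a_{gt}b_{gt}\le K_p\sum_{g,t}|\Delta_{gt}|b_{gt}$, where $\Delta_{gt}$ is the difference of $W_gy$ across its $t$-th input pair.

A permutation can send that pair to the $t$-th output pair $(j,j')$ in either order, independently for each $t$. Thus (F2) applies with columns $\frac12\Delta_{gt}(e_j-e_{j'})$, and
\[
\Gamma_p(d)\le\Gamma_p(d-1)+K_p\sqrt{2k}\,\Gamma_\infty(d-1).
\]
For hardness, a GroupSort network that uses only the largest output of each group has the same FGL as the corresponding network of max units.

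\paragraph{Part (c).} Let $\theta\in(0,\pi/2)$ solve $\sinh\theta=\cos\theta$. Since $\sinh0.703<0.7624<\cos0.703$, we have $\kappa:=\pi/(2\theta)<2.24$. We first show that, for $\infty$-feasible $x$ and any $b,v_g\in\R^m$,
\begin{equation}\label{eq:kriv}
\|b\|_1+\sum_g\|Xv_g\|\le\kappa\max_{\|y\|_\infty\le1}\Big(|\ip{b,y}|+\sum_g|\ip{v_g,y}|\Big).
\end{equation}
Choose unit vectors $f_g$ along $Xv_g$, and pad the $x_t$ to unit length in new directions. Krivine's tensor maps~\cite{Krivine} give unit vectors with $\ip{x'_t,f'_g}=\sin(\theta\ip{x_t,f_g})/\sinh\theta$. Take a unit vector $f_0$ orthogonal to all of them, and put
\[
x''_t=\mathrm{sign}(b_t)\sin\theta\,f_0+\cos\theta\,x'_t,\qquad\mathrm{sign}(0)=1.
\]
Round $x''_t,f_0,f'_g$ by a random hyperplane to signs $y_t,\varepsilon_0,\varepsilon_g$. The arcsine formula gives $\E y_t\varepsilon_0=\mathrm{sign}(b_t)/\kappa$ and $\E y_t\varepsilon_g=\ip{x_t,f_g}/\kappa$. This proves~\eqref{eq:kriv}.

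Let $\bar A$ have rows $c_g$, and let $D=\mathrm{diag}(\|Xv_g\|)$. For $k=1$, Lemma~\ref{lem:width}(i) gives $\|r_g\|\le\|Xv_g\|$. So the objective for $p=\infty$ is at most
\[
\SDP_\infty\big(N_+\circ[\bar A\ \ D]\big)\le\Gamma_\infty(d-1)\max_Q\Big(\|Q\bar A\|_1+\sum_g|Q_g|\|Xv_g\|\Big),
\]
where $Q$ ranges over the formal gradients of $N_+$. By~\eqref{eq:kriv}, the maximum is at most $\kappa\FGL_\infty(N)$. Hence $\Gamma_\infty(d)\le K_G\kappa^{d-2}$. Finally $\Gamma_2(d)\le\Gamma_\infty(d)$, by absorbing the lengths $\|x_t\|$ into the first-layer weights. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

\paragraph{Bases.} Take an optimal solution of~\eqref{eq:relax} in $H=\R^{n+1}$ with $e=e_0$, and fix an admissible reference basis $B_*$. For each unit, choose an orthonormal basis $B_g$ that diagonalizes its resolution. Each $b\in B_g$ then has a label $J_g(b)\in\J_g$.

If $p=2$, give every input $t$ the basis $B_t=B_*$. If $p=\infty$, write $x_t=O_te$, where $O_t$ is $\|x_t\|$ times a symmetric orthogonal map, and let $B_t$ be an eigenbasis of $O_t$. Perturb all bases to admissible ones, keeping labels and eigenvalues, so that the objective drops by less than $\epsilon/4$. Viewed as functions on $B_g$, the signals satisfy $h_g(b)=J_g(b)z_g(b)$. For $p=\infty$, the values of $x_t$ on $B_t$ are the eigenvalues of $O_t$, so they lie in $[-1,1]$.

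\paragraph{Construction.} Take a unique game without isolated vertices. Let $(v,w)$ be a uniformly random oriented edge, and give $V$ the law of $v$. Let $\mathcal F=L_2(V;H^{\otimes R})$, whose elements we call fields. An admissible basis $B$ identifies each field $F$ isometrically with a function $F^B$ on $\Omega_B=V\times B^R$.

Fix a rational $\rho\in(0,1)$. Let $\mathcal T$ multiply the terms of degree $j$ in a tensor by $\rho^j$. Let $P_{vw}$ move tensor factor $\pi_{vw}(i)$ to position $i$, and define
\[
(SF)_v=\E_{w\mid v}\,P_{vw}\mathcal TF_w.
\]
The operator $S$ is self-adjoint. It is a contraction for the norm of $\mathcal F$, for $\max_v\|F_v\|$, and for $\E_v\|F_v\|$. On each $\Omega_B$ it is a measure-preserving Markov operator: follow an edge, permute the coordinates, and resample each with probability $1-\rho$.

In $N^*$, replace every input or unit $j$ of $N$ by one copy for each point of $\Omega_{B_j}$. The values of these copies define a field $F_j$. The $i$-th argument of the copy $(g,\omega)$ is $Z_{gi}^{B_g}(\omega)$, where
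\[
Z_{gi}=S\sum_j(W_g)_{ij}F_j.
\]
The output is $\sum_gu_g\ip{\mathbf 1,F_g}$, where $\mathbf 1_v=e^{\otimes R}$. All these maps are linear and rational, and have polynomial size because $R$ is constant. For $p=2$, rescale the inputs so that the unit ball is $\sum_t\|F_t\|^2\le1$. Rational approximation of the scales changes the FGL by a factor arbitrarily close to $1$.

\paragraph{Completeness.} Suppose that $\ell$ satisfies a $1-\eta$ fraction of the edges. For $h\in H$, let $(\iota h)_v$ have $h$ in factor $\ell(v)$ and $e$ in all other factors. Then $\iota$ is a linear isometry, and
\[
\|S\iota h-\iota h\|\le(1-\rho+2\sqrt\eta)\|h\|.
\]
The input $F_t=\iota x_t$ is feasible. At the point $(v,b_1,\dots,b_R)$, let unit $g$ use the gradient $J_g(b_{\ell(v)})$. If $S$ were the identity, we would have $F_g=\iota h_g$ throughout, and the output would equal the relaxed objective. Each layer has operator norm bounded in terms of $N$, so the actual output differs by $O_N(1-\rho+\sqrt\eta)$. Fix $\rho$ and $\eta$ to make this less than $\epsilon/4$.

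\paragraph{Independence of the basis.} For soundness we need the following fact.

\begin{lemma}\label{lem:basis}
Fix admissible bases $B,B'$, numbers $\rho<1$ and $\Lambda>0$, and a function $\psi:\R^j\to\R$ with $|\psi(y)-\psi(y')|=O((1+\|y\|+\|y'\|)\|y-y'\|)$. Suppose the game has value at most $\delta$, and $F$ is a $j$-tuple of fields, each of norm at most $\Lambda$ at every vertex. Then
\[
\big|\E\psi((SF)^B)-\E\psi((SF)^{B'})\big|=o(1)\qquad(\delta\to0),
\]
uniformly in the game, its alphabet and $F$.
\end{lemma}

\begin{proof}
For one field $f$ in the tuple, $\sum_i\Inf_i(\mathcal Tf_w)\le C_1:=\Lambda^2/(1-\rho^2)$. Let $\ell(v)$ maximize $\Inf_i((Sf)_v)$. Choose a random label $\ell'(w)$ that equals $i$ with probability at least $\Inf_i(\mathcal Tf_w)/C_1$. By convexity of influences,
\begin{equation}\label{eq:inf}
\E_v\max_i\Inf_i((Sf)_v)\le C_1\Pr[\ell'(w)=\pi_{vw}(\ell(v))]\le C_1\delta.
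\end{equation}
For the last step, condition on the side containing $v$. Using $\ell$ on that side and $\ell'$ on the other gives a labeling of the game.

Discarding degrees above $D$ changes $(Sf)_v$ by at most $\Lambda\rho^D$ in norm, and changes both expectations of $\psi$ by $O(\rho^D)$. By~\eqref{eq:inf} and Markov's inequality, it remains to compare the expectations along sequences of tensor tuples of bounded norm and fixed degree whose influences tend to zero.

Pass to a subsequence along which the laws under $B$ and $B'$ both converge weakly. Apply~\eqref{eq:MOO} with $\Psi=\cos$ and $\Psi=\sin$ to linear combinations of the tensors. The two limits have the same characteristic function, so they coincide. The third-moment bound makes $\psi$ uniformly integrable. Its two expectations therefore have the same limit.
\end{proof}

\paragraph{Soundness.} Suppose the game has value at most $\delta$. We replace the bases by $B_*$, one layer at a time, and show that each replacement lowers the FGL by at most $o(1)$.

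In the current network, fix an optimal input and optimal gradients. For a hidden layer $l$, the output is $\sum_g\ip{Q_g,F_g}$, where the backward fields $Q_g$ depend only on later layers. The forward fields $Z_{gi}$ depend only on earlier layers. Gradients act at each vertex as bounded multiplication operators, $S$ is self-adjoint, and $S\mathbf 1=\mathbf 1$. Consequently
\[
Q_g=SQ'_g,\quad\max_v\|Q'_{g,v}\|=O_N(1),\qquad Z_{gi}=SZ'_{gi},\quad\|Z'_{gi}\|=O_N(1).
\]
With $\psi_g(q,z)=\max_{J\in\J_g}qJz$, optimizing the gradients of layer $l$ gives the output
\[
\sum_g\E\,\psi_g\big(Q_g^{B_g},Z_g^{B_g}\big).
\]
After replacing the bases of that layer, we can attain the same expression with $B_*$ in place of $B_g$.

To compare the two, set $Z'_{gi}$ to zero at the vertices where its norm exceeds $\Lambda$. The removed field has mean norm $O_N(1/\Lambda)$ over the vertices, also after applying $S$. Since $Q_g$ is bounded in norm at every vertex, each expression changes by $O_N(1/\Lambda)$. Lemma~\ref{lem:basis} applies to the truncated fields. Taking $\Lambda$ large and then $\delta$ small makes the loss as small as desired.

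For $p=\infty$ we also replace the input bases. The best output over all inputs is $\sum_t\E|Q_t^{B_t}|$, and Lemma~\ref{lem:basis} applies with $\psi=|\cdot|$.

It remains to bound the network in which every basis is $B_*$. Run the stationary Markov chain $\omega_{d-1},\dots,\omega_0$ of $S$ on $\Omega_{B_*}$. Evaluate the objective~\eqref{eq:FGL} of $N$ on the input $y(\omega_0)=(F_t^{B_*}(\omega_0))_t$, using in layer $l$ the gradients chosen at $\omega_l$. By the Markov property, its expectation is the output of the large network. This is at most $\FGL_p(N)\,\E\|y(\omega_0)\|_p\le\FGL_p(N)$. Hence $\FGL_p(N^*)\le\FGL_p(N)+\epsilon$ for small enough $\delta$. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:hard}, \ref{thm:two} and~\ref{thm:main}}

By Theorem~\ref{thm:transfer}, it suffices to exhibit integrality gaps.

\paragraph{The $\ell_\infty$ case.} Take a complete $k$-ary tree of max units whose $k^{d-1}$ leaves are the inputs. Every formal gradient is a coordinate row, so $\FGL_\infty=1$.

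Assign orthonormal vectors $f_c$ to the leaves. At each unit, let the $i$-th projection have as its range the span of the leaves below child $i$, and add all remaining directions to the first projection. Each unit then outputs the sum of the leaves below it. Thus $\SDP_\infty\ge k^{(d-1)/2}$.

\paragraph{The $\ell_2$ case.} Let $O$ be a Haar-random $k\times k$ orthogonal matrix and $y$ a unit vector. Each coordinate of $\sqrt k\,Oy$ is symmetric, with even moments at most those of a standard Gaussian. Hence $\E\max_i(\sqrt k\,Oy)_i\le\sqrt{2\ln k}$. By the law of large numbers on a fine net of the sphere, and by density, there are rational orthogonal matrices $O_1,\dots,O_n$ with
\begin{equation}\label{eq:frames}
\max_{\|y\|_2\le1}\frac1n\sum_g\max_i(\sqrt k\,O_gy)_i\le\sqrt{2\ln k}+\epsilon.
\end{equation}
Let the first layer contain $k^{d-2}$ copies of these $n$ max units. Feed the average of copy $c$ into leaf $c$ of a complete $k$-ary tree of max units. For $d=2$, the single average is the output. A formal gradient of the tree selects one leaf, so~\eqref{eq:frames} bounds $\FGL_2$. The common factor $\sqrt k$ does not affect the gap and can be dropped to make the weights rational.

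For the relaxation, take orthogonal inputs of length $1/\sqrt k$, and orthonormal vectors $f_c$ orthogonal to all inputs. The arguments $z_1,\dots,z_k$ of a first-layer unit are orthonormal. Let $\bar z$ be their mean. For a unit in copy $c$, the vectors
\[
b_i=z_i-\bar z+f_c/\sqrt k
\]
are orthonormal. Let the $i$-th projection be $b_ib_i^T$, with all remaining directions added to the first. Now $\ip{z_i,b_i}=1-1/k$, and the component of $z_1$ orthogonal to all the $b_i$ is $\bar z$. So the unit outputs $\bar z+(1-1/k)\sqrt k\,f_c$.

Use the projections of the $\ell_\infty$ case in the tree. They keep the terms $\bar z$ orthogonal to all the $f_c$. With $e=k^{-(d-2)/2}\sum_cf_c$, we obtain $\SDP_2\ge(1-1/k)k^{(d-1)/2}$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
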